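\documentclass[leqno]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\textbf{\Large Estimating a stability index by counting constant periods:\\
a short proof and a correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The index of an inverse stable subordinator can be estimated by counting the
constant periods of its discretized paths. Kerger and Kobayashi introduced such
an estimator, proved its consistency, and stated a bound for its asymptotic
variance. This paper obtains their consistency statements from a single
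Lipschitz estimate, and the asymptotic variance itself from a single Taylor
expansion. Their variance bound turns out to be false as stated: it has
counterexamples for every step size greater than one. We give a bound valid for
all parameters, and recover the original one under explicit conditions.
\end{abstract}

\section{Introduction}\label{section_1}

Trapped particles and prices of rarely traded stocks stay put for long stretches
of time. A standard model for such behavior runs a process on a random clock,
the inverse of a $\beta$-stable subordinator, whose index $\beta\in(0,1)$
governs the lengths of the constant periods. Tail estimators such as those in
\cite{Hill,MS} recover $\beta$ from these lengths. In \cite{KK}, Kerger and
Kobayashi instead discretized the clock with step size $\delta$, as in
\cite{JK,Magdziarz}, and built an estimator $\hat\beta_n$ from the average
number of constant periods in $n$ independent paths on $[0,T]$.

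Their main result, Theorem 4 of \cite{KK}, makes three assertions for all
$\delta>0$ and $\beta\in(0,1)$. Let $\gamma$ be Euler's constant. Part (a) says
that $\lim_n\hat\beta_n\le\beta$ a.s.\ when $T>e^{1-\gamma}$, and part (b) that
$\lim_{T\to\infty}\lim_n\hat\beta_n=\beta$ a.s. Part (c) says that for
$T>e^{1-\gamma+\pi/\sqrt6}\approx5.5032$,
\begin{align}\label{KKbound}
 \limsup_{n\to\infty}\, n\Var(\hat\beta_n)
 <\frac{2}{(\log T+\gamma)^2\,\Gamma(2\beta+1)},
\end{align}
and then replaces $\Gamma(2\beta+1)$ by
$\Gamma_{\min}=\min_{x>0}\Gamma(x)\approx0.8856$. The argument in \cite{KK}, the
only earlier one we know of, brackets the estimating function between two
explicit functions to obtain (b). For (c), it establishes convexity via the
trigamma function, smooths the estimator, and applies the central limit theorem
and the delta method.

Theorem \ref{main} below needs none of these steps. We keep from \cite{KK} the
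strong law of large numbers, the first derivative of the estimating function,
and the comparison of the moments of the discretized and continuous clocks. The
estimator is a Lipschitz function of the sample mean, and this gives (a) and (b)
together, at full strength. The variance is read off from a Taylor expansion in
$L^2$, a classical device (see Section 27.7 of \cite{Cramer}).

Part (c) cannot be proved as stated, because \eqref{KKbound} is false in general;
see Proposition \ref{counter}. In its place we identify the asymptotic variance
and bound it for all $\delta>0$, $\beta\in(0,1)$ and $T>e^{1-\gamma}$. We also
prove \eqref{KKbound} itself on the whole original range of $T$ when
$\delta\le T^\beta/40$, and for all $\beta$ when $\delta\le1$ and $T\ge100$.
The latter case includes the data analysis in \cite{KK}, where $\delta=1$ and
$T=23400$. Citations below are for credit only; the proofs use nothing beyond
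textbook facts.

\section{Inverse stable subordinators and their constant periods}\label{section_2}

Fix $\beta\in(0,1)$. Let $(D_u)_{u\ge0}$ be a subordinator with
$\E[e^{-sD_u}]=e^{-us^\beta}$, and let $E_t=\inf\{u>0:D_u>t\}$. Since
$(D_{t^\beta u})_{u\ge0}$ and $(tD_u)_{u\ge0}$ have the same law, so do $E_t$ and
$t^\beta E_1$. If $W$ is an independent standard exponential variable, then
$\PP(D_u\le W)=e^{-u}$ for all $u>0$, so $E_W$ is again standard exponential.
This gives the factorization in \cite{SS} and, on taking $p$th moments for
$p>0$, the usual moment formula:
\begin{align}\label{moments}
 W^\beta E_1\overset{d}{=}W,\qquad
 \E[E_T^p]=\frac{\Gamma(p+1)}{\Gamma(p\beta+1)}\,T^{p\beta}.
\end{align}
By Jensen's inequality, $\Gamma(x+1)=\E[W^x]\le1$ for $x\in[0,1]$, strictly so
for $x\in(0,1)$.

For $\delta,T>0$, the discretized clock has $K+1$ constant periods in $[0,T]$,
where
\[
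 K=\max\{j\ge0:D_{j\delta}\le T\}.
\]
As $D$ is increasing,
\begin{align}\label{sandwich}
 K\delta\le E_T\le(K+1)\delta.
\end{align}
In particular, $K$ has finite moments of all orders. Write $\mu=\E[K]$ and
$\sigma^2=\Var(K)$. The increments of $D$ are nonnegative, independent and
stationary, so $\PP(K\ge i+j)\le\PP(K\ge i)\PP(K\ge j)$. (This is the familiar
``new better than used'' property; cf.\ \cite{EMP}.) Summing over $i,j\ge1$ gives
$\E[K(K-1)/2]\le\mu^2$, that is,
\begin{align}\label{renewal}
 \sigma^2\le\mu^2+\mu.
\end{align}

\section{The Estimator and its Asymptotic Properties}\label{section_3}

From now on assume $T>e^{1-\gamma}$, which means that $A:=\log T+\gamma>1$. For
$x\in[0,1]$, let
\[
 \eta(x)=\frac{T^x}{\delta\,\Gamma(x+1)},\qquad
 H(x)=\frac{\Gamma'(x+1)}{\Gamma(x+1)}+\gamma=\sum_{k=1}^\infty\frac{x}{k(k+x)}.
\]
The inequality $2(k+x)\ge(k+1)(1+x)$ shows that $0\le H(x)\le 2x/(1+x)\le1$.
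Since $\eta(x)\ge T^x/\delta\ge1/\delta$,
\begin{align}\label{slope}
 \eta'(x)=\eta(x)\bigl(A-H(x)\bigr)\ge\frac{A-1}{\delta}.
\end{align}
Thus $\eta$ has a smooth inverse $g:[1/\delta,T/\delta]\to[0,1]$. Extend $g$ to
$[0,\infty)$ by $0$ on the left and by $1$ on the right. By \eqref{slope},
\emph{$g$ is nondecreasing and Lipschitz with constant $\delta/(A-1)$}. The
estimator of \cite{KK} is $\hat\beta_n=g(\bar K_n)$, where $\bar K_n$ is the mean
of the first $n$ terms of a sequence of independent copies of $K$.

\begin{theorem}\label{main}
Let $\delta>0$, $\beta\in(0,1)$ and $T>e^{1-\gamma}$. Put $b=g(\mu)$ and
$V=\limsup_{n\to\infty}n\Var(\hat\beta_n)$.
\begin{enumerate}
\item[\emph{(a)}] $\lim_{n\to\infty}\hat\beta_n=b\le\beta$ a.s.
\item[\emph{(b)}] $\beta-b\le\delta/(A-1)$. Hence
$\lim_{T\to\infty}\lim_{n\to\infty}\hat\beta_n=\beta$ a.s.
\item[\emph{(c)}] If $\mu<1/\delta$, then $V=0$. If $\mu\ge1/\delta$, then
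\begin{align}\label{variance}
 V\le\frac{\sigma^2}{\mu^2\,(A-H(b))^2}\le\frac{1+\delta}{(\log T+\gamma-1)^2}.
\end{align}
If $\mu>1/\delta$, then $n\Var(\hat\beta_n)$ converges to the middle term.
\item[\emph{(d)}] Inequality \eqref{KKbound} holds if either
\emph{(i)} $T\ge e^{2-\gamma}\approx4.15$ and $\delta\le T^\beta/40$, or
\emph{(ii)} $T\ge100$ and $\delta\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a), (b) By the strong law, $g(\bar K_n)\to g(\mu)=b$ a.s. By \eqref{moments} and
\eqref{sandwich}, $0\le\eta(\beta)-\mu\le1$, and therefore
\[
 0\le\beta-b=g(\eta(\beta))-g(\mu)\le\frac{\delta}{A-1}.
\]

(c) Note that $\mu\le\eta(\beta)<T/\delta$. Let $\ell$ be the right derivative of
$g$ at $\mu$. It is $0$ if $\mu<1/\delta$, and by \eqref{slope} it is
$1/[\mu(A-H(b))]$ otherwise. Set $\varphi(y)=\max(y,0)$ if $\mu=1/\delta$, and
$\varphi(y)=y$ otherwise. There is a constant $C$ such that
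\[
 |g(x)-b-\ell\varphi(x-\mu)|\le C(x-\mu)^2\quad\text{for all }x\ge0.
\]
Indeed, near $\mu$ this is Taylor's theorem on each side of $\mu$, and away from
$\mu$ it holds because $g$ is bounded. Since $\E[K^4]<\infty$, we have
$\E[(\bar K_n-\mu)^4]=O(n^{-2})$. The triangle inequality for standard deviations
now gives
\begin{align}\label{sd}
 \sqrt{n\Var(\hat\beta_n)}
 =\ell\sqrt{n\Var\bigl(\varphi(\bar K_n-\mu)\bigr)}+O(n^{-1/2}).
\end{align}
As $|\varphi(y)|\le|y|$, the first term on the right is at most $\ell\sigma$, with
equality when $\mu\ne1/\delta$. Finally, if $\mu\ge1/\delta$, then
$\sigma^2/\mu^2\le1+1/\mu\le1+\delta$ by \eqref{renewal}, while $H(b)\le1$.

(d) By (c), we may assume $\mu\ge1/\delta$, and it suffices to show $R<\theta^2$,
where
\[
 R=\frac{\Gamma(2\beta+1)\,\sigma^2}{2\mu^2},\qquad \theta=1-\frac{H(b)}{A}.
\]
Since $\Cov(W^\beta,W)=\beta\,\Gamma(\beta+1)$ and $\Var(W)=1$, the
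Cauchy--Schwarz inequality gives Gurland's inequality \cite{Gurland},
$\Gamma(2\beta+1)\ge(1+\beta^2)\Gamma(\beta+1)^2$. Also, by \eqref{moments},
\eqref{sandwich} and $\eta(\beta)\le\mu+1$,
\[
 \tfrac12\Gamma(2\beta+1)\,\E[K^2]\le (T^\beta/\delta)^2
 \le\Gamma(\beta+1)^2(\mu+1)^2.
\]
Combining these and using $\Gamma(\beta+1)\le1$, we obtain
\begin{align}\label{Rbound}
 R\le\Bigl(1+\frac1\mu\Bigr)^2-\frac{1+\beta^2}{2},
 \qquad \mu\ge\frac{T^\beta}{\delta}-1.
\end{align}

In case (i), $\mu\ge39$. Moreover, $A\ge2$ and $H(b)\le2\beta/(1+\beta)$, so
$\theta\ge1/(1+\beta)$. Bounding the convex function $(1+\beta)^{-2}$ by its
tangent at $1/2$ gives
\[
 \theta^2+\frac{1+\beta^2}{2}\ge\frac{20-16\beta}{27}+\frac{1+\beta^2}{2}
 \ge\frac{1553}{1458}>1.06>\Bigl(\frac{40}{39}\Bigr)^2,
\]
so $R<\theta^2$ by \eqref{Rbound}.

In case (ii), $A>5$. If $\beta\ge1/2$, then \eqref{Rbound} gives $\mu\ge9$ and
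$R\le100/81-5/8<(4/5)^2\le\theta^2$. If $\beta<1/2$, then $\Gamma(2\beta+1)<1$,
and $1/\mu=1/\eta(b)\le100^{-b}\le1-1.8\,b$ by convexity on $[0,1/2]$. Hence, by
\eqref{renewal} and $H(b)\le2b$,
\[
 R<\frac12\Bigl(1+\frac1\mu\Bigr)\le1-0.9\,b\le(1-0.4\,b)^2\le\theta^2.\qedhere
\]
\end{proof}

\begin{remark}
(a) \textbf{(The boundary case)} The limit of $n\Var(\hat\beta_n)$ also exists
when $\mu=1/\delta$. By \eqref{sd}, the central limit theorem and the fourth
moment bound, it is the middle term of \eqref{variance} multiplied by
$\Var(\max(Z,0))=\frac12-\frac1{2\pi}$, where $Z$ is standard normal.

(b) \textbf{(Long time horizons)} For fixed $\delta$ and $\beta$, condition (i)
holds for all large $T$, and hence so does \eqref{KKbound}. More precisely,
\eqref{moments}, \eqref{sandwich} and Theorem \ref{main}(c) give
\[
 \lim_{T\to\infty}(\log T+\gamma)^2\,V
 =\frac{2\,\Gamma(\beta+1)^2}{\Gamma(2\beta+1)}-1.
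\]
\end{remark}

\section{Comparison to the Existing Variance Bound}\label{section_4}

This section shows that \eqref{KKbound} requires a restriction on the step size.
In Theorem \ref{main}(d), the order $T^\beta$ in (i) and the constant $1$ in (ii)
cannot be improved.

\begin{proposition}\label{counter}
\emph{(a)} Fix $\beta\in(0,1)$ and let $\delta=5T^\beta$. Then $V>3/A^2$ for all
large $T$. Thus \eqref{KKbound} fails, even with $\Gamma_{\min}$ in place of
$\Gamma(2\beta+1)$.

\emph{(b)} Fix $\delta>1$. Then \eqref{KKbound} fails for pairs $(\beta,T)$ with
$T$ arbitrarily large.
\end{proposition}

\begin{proof}
By Theorem \ref{main}(c) and $H\ge0$, we have $A^2V\ge\sigma^2/\mu^2$ whenever
$\mu>1/\delta$.

(a) By scaling, $\mu=\sum_{j\ge1}\PP(D_{5j}\le1)$ does not depend on $T$. It is
positive, since $D_5>1$ a.s.\ would force $e^{-5s^\beta}\le e^{-s}$ for all $s>0$.
So $\mu>1/\delta$ for large $T$. On the other hand,
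$\mu\le\eta(\beta)\le1/(5\Gamma_{\min})<1/4$. As $K^2\ge K$, we conclude that
$\sigma^2/\mu^2\ge1/\mu-1>3>2/\Gamma_{\min}$.

(b) Choose $q$ with $1/(1+\delta)<q<1/2$, and put $a=\delta/\log(1/q)$, so that
$a>\delta/\log(1+\delta)>1$. Let $\beta\downarrow0$ and $T=a^{1/\beta}\to\infty$.
Since $W^\beta\to1$, \eqref{moments} shows that $E_T\overset{d}{=}aE_1$ converges
in law to $aW$. By \eqref{sandwich}, $\PP(K\ge j)\to e^{-j\delta/a}=q^j$ for
every $j$. By \eqref{moments} and \eqref{sandwich}, $\E[K^3]$ stays bounded, so
the mean and variance of $K$ converge to those of this geometric law:
\[
 \mu\to\frac{q}{1-q}>\frac1\delta,\qquad \frac{\sigma^2}{\mu^2}\to\frac1q>2.
\]
Since $2/\Gamma(2\beta+1)\to2$, inequality \eqref{KKbound} fails for all small
$\beta$.
\end{proof}

\begin{remark}
(a) \textbf{(A numerical instance)} For $\beta=1/2$, one has
$\PP(D_u\le t)=\operatorname{erfc}(u/(2\sqrt t))$. With $T=100$ and $\delta=20$,
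this gives $\mu=\sum_{j\ge1}\operatorname{erfc}(j)\approx0.162>1/\delta$. Hence
$A^2V\ge1/\mu-1>5$, whereas \eqref{KKbound} asserts that $A^2V<2$.

(b) \textbf{(Source of the discrepancy)} In the display preceding (18) in
\cite{KK}, the right derivative of $\eta$ at $0$ is taken to be
$T^\beta A/\delta$. By \eqref{slope}, it is $A/\delta$. The extra factor $T^\beta$
is what cancels the growth of $\E[K^2]$ in that argument. Parts (a) and (b) of
the theorem in \cite{KK} are unaffected.

(c) \textbf{(Short time horizons)} The constants $40$ and $100$ were chosen to
keep the proof short. Among the step sizes $\delta\le1$ recommended in \cite{KK},
we neither prove nor disprove \eqref{KKbound} in the remaining region
$5.5032<T<100$, $T^\beta<40\delta$. Theorem \ref{main}(a)--(c) applies there as
everywhere else.
\end{remark}

\end{document}
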